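# The limit of the nonparametric maximum likelihood estimator in undominated mixture models of Vapnik–Chervonenkis type

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the nonparametric maximum likelihood estimator (MLE) of the distribution of a latent variable in a compact metric space, in missing data models that need not have a dominating measure. Star-shaped distributions are the classical example in which this estimator is inconsistent. Under a Glivenko–Cantelli and a Vapnik–Chervonenkis condition on the likelihood, we show that the almost sure limits of approximate MLEs are exactly the solutions of a deterministic fractional matching problem. Under an additional continuity condition, this yields a dichotomy in terms of the observations to which the true distribution assigns likelihood zero. If the likelihood of each of these singles out the latent value, the MLE is consistent in every identifiable model. If they do not determine the latent value, and the latent distribution has no atoms, then revealing that value for a random subsample gives an inconsistent MLE, for an open dense set of continuous positive latent densities and selection odds.

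**Keywords** Asymptotics · Censoring · Convex duality · Inconsistency · Inverse problem · Nonparametric maximum likelihood · Star-shaped distribution

## 1 Introduction

Kiefer and Wolfowitz (1956) proved consistency of the MLE of a mixing distribution in dominated models. They also defined maximum likelihood for models without a dominating measure, in such a way that the empirical distribution function becomes an MLE. For dominated mixtures there is now a general theory (Pfanzagl 1988; van de Geer 1993). Without domination there are sufficient conditions for consistency (Wang 1985; Wijers 1995), and there is a list of counterexamples.

The best known of these concerns star-shaped distributions. One observes $X=\max\{Z,U\}$, where $Z$ has an unknown distribution function $G$ on $[0,1]$ and $U$ is independent and uniform, so that $X$ has distribution function $F(x)=xG(x)$. The MLE of $F$ converges to $xF(x)$ (Barlow et al. 1972; Jongbloed 2009). Jongbloed (2009) showed that a minimally smoothed likelihood, the product of spacings, also fails: for uniform $F$ its maximizer converges to $x^{1+1/e}$. He restored consistency by smoothing more, and related the example to other failures of the MLE. Such failures occur for bivariate right censored data (Tsai et al. 1986; van der Laan 1996) and for interval censored data with continuous marks (Maathuis and Wellner 2008).

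The limits in the star-shaped and continuous mark models were computed from explicit formulas for the estimator. In most models no such formula exists. This leaves two questions. What does the MLE estimate in a general undominated mixture model? And which feature of the model is responsible when it estimates the wrong distribution? Van der Laan (1996) and Maathuis and Wellner (2008) point to observed sets of lower dimension, such as line segments in the plane. We will see that such observations do not by themselves force inconsistency, but that they make consistency unstable.

In Sect. 2 we introduce the model and our conditions, and split the observations into regular and null ones. A null observation is one to which the true distribution assigns likelihood zero. In Sect. 3 we answer the first question, for compact latent spaces and likelihoods satisfying a Glivenko–Cantelli and a Vapnik–Chervonenkis (VC) condition. The MLE collects the null observations in groups of bounded size that can share an atom, and its limits solve a population version of this grouping problem. Both limits in Jongbloed (2009), and the imputation rule of Maathuis and Wellner (2008) for current status data, come out as special cases.

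In Sect. 4 we add a continuity condition and turn to the second question. We allow the latent value to be revealed for a random subsample, which makes $\sqrt n$-consistent estimation trivial. For nonatomic latent distributions, the MLE is then generically inconsistent unless the conditional distribution of $Z$ given $X$ is almost surely either absolutely continuous with respect to the distribution of $Z$, or a point mass. In Sect. 5 we discuss the scope of these results.

## 2 Maximum likelihood without a dominating measure

Let $\Theta$ be a compact metric space, $\mathcal G$ the set of probability measures on $\Theta$ with the weak topology, and $\mathcal X$ a standard Borel space. The latent variable $Z$ has distribution $G_0\in\mathcal G$. Given $Z=\theta$, the observation $X\in\mathcal X$ has distribution $P_\theta$, where $(P_\theta)$ is a known Markov kernel. Write $P_G=\int P_\theta\,dG(\theta)$ and $P=P_{G_0}$. The data $X_1,X_2,\dots$ are i.i.d. with distribution $P$ and empirical measure $\mathbb P_n$. For a function $K$ on $\mathcal X\times\Theta$ we put $K(x,G)=\int K(x,\theta)\,dG(\theta)$.

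By a *likelihood* we mean a Borel function $L:\mathcal X\times\Theta\to[0,1]$, with no $L(x,\cdot)$ identically zero, such that

$$L(x,\theta)\,P_{\theta'}(dx)=L(x,\theta')\,P_\theta(dx)\qquad\text{for all }\theta,\theta'.\tag{1}$$

Then $L(x,G)/\{L(x,G)+L(x,G')\}$ is a version of $dP_G/d(P_G+P_{G'})$ wherever it is defined. The pairwise comparisons of Kiefer and Wolfowitz (1956) therefore lead to maximizing

$$\ell_n(G)=\sum_{i=1}^n\log L(X_i,G).\tag{2}$$

In a dominated model, $L$ is the density up to a factor depending on $x$. Under coarsening at random (Gill et al. 1997), $L(x,\cdot)$ is the indicator of the observed set. In the star-shaped model, $L(x,\theta)=1\{x=\theta\}$.

An *approximate MLE* is any sequence $\hat G_n$ with $\ell_n(\hat G_n)\ge\sup_G\ell_n(G)-o(n)$. This includes every choice of exact maximizers.

Define the sets of *regular* and *null* observations, and the probability of a null observation, by

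$$R=\{x:L(x,G_0)>0\},\qquad N=\mathcal X\setminus R,\qquad s(\theta)=P_\theta(N).$$

Let $\mu(dx)=P(dx)/L(x,G_0)$ on $R$. Integrating (1) with respect to $G_0(d\theta')$ shows that, for every $\theta$,

$$P_\theta(dx)=L(x,\theta)\,\mu(dx)\ \text{ on }R,\qquad L(\cdot,\theta)=0\ \ P\text{-a.e. on }N.\tag{3}$$

We will use (1) only through (3). In particular,

$$\int_R\frac{L(x,\theta)}{L(x,G_0)}\,dP(x)=1-s(\theta).\tag{4}$$

If $P(N)>0$, then eventually $\ell_n(G_0)=-\infty$, and the usual comparison of the MLE with the truth gives no information.

Our conditions are the following.

**(L1)** The functions $L(\cdot,\theta)1_R$, $\theta\in\Theta$, form a Glivenko–Cantelli class for every distribution on $\mathcal X$.

**(L2)** The sets $C_\theta=\{x\in N:L(x,\theta)>0\}$, $\theta\in\Theta$, form a VC class.

**(L3)** The map $\theta\mapsto L(\cdot,\theta)$ is continuous into $L^1(P)$.

Both (L1) and (L2) hold if the functions $L(\cdot,\theta)$ form a VC subgraph class, for instance if the observed sets are possibly degenerate rectangles in $\mathbb R^d$. Condition (L1) also holds if $L(x,\cdot)$ is continuous for $x\in R$. Condition (L3) is not needed for the limit theorem. By approximation with partitions of unity it implies that, for $\chi\in C(\Theta)$,

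$$G\mapsto\int\chi(\theta)L(\cdot,\theta)\,dG(\theta)\ \text{ is continuous from }\mathcal G\text{ into }L^1(P).\tag{5}$$

**Lemma 1** *Under (L2) there is an integer $k\ge1$ such that, almost surely, no set $C_\theta$ contains $X_i$ for more than $k$ indices $i$.*

*Proof* Let $d\ge1$ bound the VC dimension and put $m=2d+1$. Let $p$ be the probability that $X_1,\dots,X_m$ lie in a common $C_\theta$. This event is analytic, hence universally measurable.

By Sauer's lemma, the sets $C_\theta$ cut out at most $(n+1)^d$ subsets of the first $n$ observations. By (3) all $C_\theta$ are $P$-null. Since VC classes are Donsker (van der Vaart and Wellner 1996, Sects. 2.5 and 2.6), the largest of these subsets has size $O_P(\sqrt n)$. The proportion of $m$-tuples of distinct indices whose observations lie in a common $C_\theta$ is therefore $O_P(n^{d-m/2})=o_P(1)$. This proportion is bounded and has mean $p$. Hence $p=0$, and $k=2d$ will do. □

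One can take $k=1$ for star-shaped distributions and for continuous marks. For bivariate right censoring with absolutely continuous distributions one can take $k=2$, because a horizontal and a vertical half-line may cross.

## 3 The limit of the MLE

The fitted likelihood of a null observation will be of order $1/n$, so it is natural to multiply it by $n$. We consider, more generally, the criterion

$$\ell_n(G)=\sum_{i=1}^n\log f_n(X_i,G),\qquad f_n(x,G)=A(x,G)+nB(x,G).\tag{6}$$

Here the $X_i$ are i.i.d. with an arbitrary distribution $P$, and $A,B:\mathcal X\times\Theta\to[0,1]$ are Borel functions satisfying three conditions.

**(A1)** The functions $A(\cdot,\theta)$ form a $P$-Glivenko–Cantelli class.

**(A2)** For some $k\ge1$, almost surely no $\theta$ has $B(X_i,\theta)>0$ for more than $k$ indices $i$.

**(A3)** For some $G_0\in\mathcal G$, $A(x,G_0)+\sup_\theta B(x,\theta)>0$ for $P$-a.e. $x$.

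With $A=L1_R$ and $B=L1_N$, criterion (6) equals (2) up to a term not depending on $G$, and (L1)–(L2) imply (A1)–(A3). Allowing $A$ and $B$ to be positive at the same $x$ will also cover the product of spacings.

A *plan* is a probability measure $\Gamma$ on $\mathcal X^k\times\Theta$ whose marginal on $\mathcal X^k$ is absolutely continuous with respect to $P^k$. It specifies how groups $\mathbf x=(x_1,\dots,x_k)$ of observations are weighted, and where each group places its mass. Let $G_\Gamma$ be its marginal on $\Theta$. By the Radon–Nikodym theorem there is a function $f_\Gamma\ge0$ such that, for all Borel $y\ge0$,

$$\int yf_\Gamma\,dP=\int S_y\,d\Gamma,\qquad\text{where}\quad S_y(\mathbf x,\theta)=\int yA(\cdot,\theta)\,dP+\sum_{j=1}^ky(x_j)B(x_j,\theta).\tag{7}$$

Thus $f_\Gamma(x)$ is $A(x,G_\Gamma)$ plus the likelihood that $x$ receives from the groups it belongs to. The map $\Gamma\mapsto(G_\Gamma,f_\Gamma)$ is affine, and $\int f_\Gamma\,dP\le k+1$.

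We first show that linear inequalities satisfied by all plans hold asymptotically in the sample.

**Lemma 2** *Assume (A1) and (A2). Let $\varphi\in C(\Theta)$, let $y\ge0$ be Borel, and put $c=\sup_\Gamma\{\int\varphi\,dG_\Gamma+\int yf_\Gamma\,dP\}$. Then $c$ is the $P^k$-essential supremum of $\mathbf x\mapsto\sup_\theta\{\varphi(\theta)+S_y(\mathbf x,\theta)\}$. If $y$ is bounded, then almost surely*

$$\limsup_{n\to\infty}\ \sup_{G\in\mathcal G}\Big\{\int\varphi\,dG+\int yf_n(\cdot,G)\,d\mathbb P_n\Big\}\le c.\tag{8}$$

*Proof* By (7), $c$ is at most the essential supremum. Let $c'$ be smaller than the essential supremum. The Borel set $\{\varphi+S_y>c'\}$ projects onto a set of positive $P^k$-measure. On this projection, the Jankov–von Neumann theorem (Kechris 1995, Theorem 18.1) gives a universally measurable selection $\theta(\mathbf x)$. The law of $(\mathbf x,\theta(\mathbf x))$, under $P^k$ conditioned on the projection, is a plan. Hence $c\ge c'$.

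The expression in braces in (8) is the $G$-integral of

$$\varphi(\theta)+\int yA(\cdot,\theta)\,d\mathbb P_n+\sum_{i=1}^ny(X_i)B(X_i,\theta).$$

A bounded Glivenko–Cantelli class remains one after multiplication by a fixed bounded function (van der Vaart and Wellner 2000, Theorem 3). So replacing $\mathbb P_n$ by $P$ causes an error that is uniformly $o(1)$. By (A2), the last sum can be restricted to $k$ distinct indices, depending on $\theta$. Almost surely, every $k$-tuple $\mathbf x$ of observations with distinct indices satisfies $\sup_\theta\{\varphi(\theta)+S_y(\mathbf x,\theta)\}\le c$. This gives (8). □

Let $\mathcal C$ be the closure of $\{f_\Gamma\}$ under convergence in $P$-probability. It is convex and, by Fatou's lemma, bounded in $L^1(P)$. The population problem is to maximize $\int\log f\,dP$ over $\mathcal C$. To avoid integrability conditions we use its first order form, which is known in mathematical finance as the numéraire property (Kardaras 2010).

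**Lemma 3** *Assume (A1)–(A3). There is a unique a.e. positive $f^*\in\mathcal C$ such that*

$$\int f/f^*\,dP\le1\qquad\text{for all }f\in\mathcal C.\tag{9}$$

*An a.e. positive $f\in\mathcal C$ equals $f^*$ if and only if*

$$\sup_\theta S_{1/f}(\mathbf x,\theta)\le1\qquad\text{for }P^k\text{-a.e. }\mathbf x.\tag{10}$$

*If plans $\Gamma_m$ satisfy $(f^*-f_{\Gamma_m})_+\to0$ in probability, then $f_{\Gamma_m}/f^*\to1$ in $L^1(P)$.*

*Proof* We use the theorem of Komlós (1967): an $L^1$-bounded sequence has a subsequence whose Cesàro means converge a.e.

Fix $\epsilon>0$. The functions $\log(f+\epsilon)$, $f\in\mathcal C$, are uniformly integrable. Applying Komlós' theorem to a maximizing sequence shows that the concave functional $\int\log(f+\epsilon)\,dP$ has a maximizer $f_\epsilon\in\mathcal C$. Its derivative at $f_\epsilon$ in the direction $f-f_\epsilon$ is nonpositive, so $\int f/(f_\epsilon+\epsilon)\,dP\le1$ for all $f\in\mathcal C$. Now apply Komlós' theorem to $(f_{1/m})$ and call the limit $f^*$. Convexity of $t\mapsto1/t$ and Fatou's lemma give (9).

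To see that $f^*>0$ a.e., it suffices to find one positive element of $\mathcal C$. Select $\theta(x)$ measurably with $B(x,\theta(x))>0$ whenever this is possible. By (A3), the average of $P^k\otimes G_0$ and the law of $(X_1,\dots,X_k,\theta(X_1))$ is a plan with $f_\Gamma>0$ a.e.

Two solutions $f,f'$ of (9) satisfy $\int(f/f'+f'/f)\,dP\le2$, so they coincide. Criterion (10) follows from Lemma 2 with $\varphi=0$, and Fatou's lemma. In the last statement, $(1-f_{\Gamma_m}/f^*)_+\to0$ in $L^1(P)$ by bounded convergence, and (9) then controls the remaining part. □

Inequality (10) is a population counterpart of the gradient inequality of Lindsay (1983). Regular observations enter it through an integral, and null observations through a sum of $k$ terms. Define

$$\mathcal G^*=\{G:\ G_{\Gamma_m}\to G\text{ and }f_{\Gamma_m}\to f^*\text{ in probability, for some plans }\Gamma_m\}.\tag{11}$$

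This set is deterministic, nonempty, convex and compact. The next lemma shows that every plan can be carried out in the sample.

**Lemma 4** *For every plan $\Gamma$ there are random $G_n\in\mathcal G$ such that, almost surely, $G_n\to G_\Gamma$ and $\int(f_\Gamma-f_n(\cdot,G_n))_+\,d\mathbb P_n\to0$.*

*Proof* We use the strong law for U-statistics with integrable kernels (Hoeffding 1961), and the following consequence of it. For $b\in L^1(P^m)$, let $\bar b(x)$ be the integral of $b(x,\cdot)$ with respect to $P^{m-1}$. Let $U_{n,l}(b)$ be the average of $b(X_l,X_{i_2},\dots,X_{i_m})$ over distinct indices $i_2,\dots,i_m\le n$ different from $l$. Then

$$\frac1n\sum_{l=1}^n|U_{n,l}(b)-\bar b(X_l)|\to0\quad\text{a.s.}$$

For finite sums $b'$ of products of bounded functions of one variable, this follows from the ordinary strong law. Such $b'$ are dense in $L^1(P^m)$, and by Hoeffding's theorem the upper limit for $b$ is at most $2\|b-b'\|_1$.

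Write $\Gamma(d\mathbf x,d\theta)=w(\mathbf x)P^k(d\mathbf x)Q_{\mathbf x}(d\theta)$. Let $M_n$ be the average of the measures $w(\mathbf x)Q_{\mathbf x}$ over all $\mathbf x=(X_{i_1},\dots,X_{i_k})$ with distinct indices. Applying the strong law to a countable dense subset of $C(\Theta)$ gives $M_n\to G_\Gamma$ a.s. Put

$$b_0(x_0,\mathbf x)=w(\mathbf x)A(x_0,Q_{\mathbf x}),\qquad b_j(\mathbf x)=w(\mathbf x)B(x_j,Q_{\mathbf x}),\quad 1\le j\le k,$$

and regard $x_j$ as the first argument of $b_j$. A fraction $1-k/n$ of the index tuples avoids $l$, and a fraction $1/n$ has $i_j=l$. Therefore

$$f_n(X_l,M_n)\ge(1-k/n)U_{n,l}(b_0)+\sum_{j=1}^kU_{n,l}(b_j).$$

By (7), $\sum_{j=0}^k\bar b_j=f_\Gamma$. Since $M_n(\Theta)\to1$, the measures $G_n=M_n/M_n(\Theta)$ have the required properties. □

**Theorem 1** *Assume (A1)–(A3); for the log likelihood (2) it suffices to assume (L1) and (L2). With probability one, the following statements hold.*

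*(i) For every approximate MLE $\hat G_n$ and every $\delta>0$, only $o(n)$ of the indices $i\le n$ satisfy $|f_n(X_i,\hat G_n)/f^*(X_i)-1|>\delta$.*

*(ii) Every limit point of every approximate MLE belongs to $\mathcal G^*$.*

*(iii) Every element of $\mathcal G^*$ is the limit of an approximate MLE.*

*Proof* Fix countably many plans whose pairs $(G_\Gamma,f_\Gamma)$ are dense, in $\mathcal G\times L^1(P)$, among all such pairs. We work on an event of probability one on which Lemma 4 holds for these plans. On this event we also require the strong law, and (8), for the countably many functions used below.

Let $G\in\mathcal G^*$ and let $\epsilon>0$ be rational. Choose an integer $M$ and one of the fixed plans such that $G_\Gamma$ is within distance $\epsilon$ of $G$ and

$$P\big(f^*\ge1/M,\ f_\Gamma\ge(1-\epsilon/2)f^*\big)>1-\epsilon.$$

Take $G_n$ from Lemma 4. For large $n$, at least $(1-\epsilon)n$ indices satisfy both $f^*(X_i)\ge1/M$ and $f_n(X_i,G_n)\ge(1-\epsilon)f^*(X_i)$. Moreover, by (9), the bound (8) holds with $c\le1$ for $\varphi=0$ and $y=1\{f^*\ge1/M\}/f^*$.

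Letting $\epsilon$ decrease slowly with $n$, we obtain $\epsilon_n\to0$, distributions $G_n^\circ\to G$, and sets $I_n$ of at least $(1-\epsilon_n)n$ indices, such that

$$f_n(X_i,G_n^\circ)\ge(1-\epsilon_n)f^*(X_i)\ \ (i\in I_n),\qquad\sup_{G'\in\mathcal G}\frac1n\sum_{i\in I_n}\frac{f_n(X_i,G')}{f^*(X_i)}\le1+\epsilon_n.\tag{12}$$

To prove (i), put $t_i=f_n(X_i,\hat G_n)/f^*(X_i)$. We compare $\hat G_n$ with $(\hat G_n+G_n^\circ)/2$. This is the convexity device of Pfanzagl (1988) and van de Geer (1993), with $G_n^\circ$ in place of the truth. Each index outside $I_n$ contributes at least $-\log2$ to the difference of log likelihoods. So the first part of (12) gives

$$\frac1n\sum_{i\in I_n}\log\frac{1+1/t_i}{2}\le o(1).$$

The second part gives $n^{-1}\sum_{i\in I_n}(t_i-1)\le o(1)$. Hence $n^{-1}\sum_{i\in I_n}\psi(t_i)\le o(1)$, where

$$\psi(t)=\log\frac{1+1/t}{2}+\frac{t-1}{2}.$$

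The function $\psi$ is strictly convex with $\psi(1)=\psi'(1)=0$, and (i) follows.

For (iii), take any approximate MLE $\hat G_n$. By (i) and (12) there are $\delta_n\downarrow0$ such that $f_n(X_i,G_n^\circ)\ge(1-\delta_n)f_n(X_i,\hat G_n)$ for all but $\delta_nn$ indices. Then $\tilde G_n=(1-\delta_n)G_n^\circ+\delta_n\hat G_n$ converges to $G$, and

$$\ell_n(\tilde G_n)-\ell_n(\hat G_n)\ge2n\log(1-\delta_n)+n\delta_n\log\delta_n=-o(n).$$

For (ii), let $\mathcal K$ be the closure in $\mathcal G\times L^1(P)$ of the convex set $\{(G_\Gamma,f):0\le f\le f_\Gamma\}$. Let $G\notin\mathcal G^*$. By the last statement of Lemma 3, $(G,f^*)\notin\mathcal K$. The Hahn–Banach theorem gives $\varphi\in C(\Theta)$ and a bounded Borel function $y$ such that

$$\int\varphi\,dG+\int yf^*\,dP>c:=\sup_{(G',f)\in\mathcal K}\Big\{\int\varphi\,dG'+\int yf\,dP\Big\}.$$

Replacing $y$ by its positive part leaves $c$ unchanged and does not decrease the left side. So we may assume $y\ge0$, and $c$ is the constant of Lemma 2. By (i) and the strong law for the functions $y\,(f^*\wedge M)$, every approximate MLE satisfies

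$$\liminf_{n\to\infty}\int yf_n(\cdot,\hat G_n)\,d\mathbb P_n\ge\int yf^*\,dP.$$

By (8), it has no limit point in $\{G':\int\varphi\,dG'>c-\int yf^*\,dP\}$, which is an open neighbourhood of $G$. Countably many of these deterministic neighbourhoods cover $\mathcal G\setminus\mathcal G^*$. This proves (ii). □

Thus all approximate MLEs are strongly consistent exactly when $\mathcal G^*=\{G_0\}$. If $G_0\notin\mathcal G^*$, all of them eventually stay a fixed distance away from $G_0$. When $k=1$, the limit can be described by an imputation rule.

**Corollary 1** *Assume (L1)–(L3), and suppose that one can take $k=1$. For $G\in\mathcal G^*$ put*

$$\pi(\theta)=\int_R\frac{L(x,\theta)}{L(x,G)}\,dP(x).$$

*Then $\pi\le1$, and $\pi$ does not depend on the choice of $G$. Suppose that for $P$-a.e. $x\in N$, all maximizing sequences of $\theta\mapsto L(x,\theta)/(1-\pi(\theta))$ converge to one point $\tau(x)$, where $0/0=0$. Then*

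$$G(d\theta)=\pi(\theta)\,G(d\theta)+P\big(X\in N,\ \tau(X)\in d\theta\big).\tag{13}$$

*Proof* Take $\Gamma_m$ as in (11) and put $z=1/f^*$. By (5), $f^*=L(\cdot,G)$ on $R$. Hence $S_z=\pi+zB$, and the first claims follow from (10).

Since $\int S_z\,d\Gamma_m=\int zf_{\Gamma_m}\,dP\to1$, the measures $\kappa_m=zB\,\Gamma_m$ and $(1-\pi)\Gamma_m$ differ by a positive measure of mass $o(1)$. Consequently $zB/(1-\pi)$, which is at most one, tends to one in $\kappa_m$-measure. The $x$-marginal of $\kappa_m$ is $1_Nzf_{\Gamma_m}P$, and it converges to $1_NP$ in total variation.

For every $\delta>0$ and a.e. $x\in N$, the supremum of $zB/(1-\pi)$ over $\theta$ at distance at least $\delta$ from $\tau(x)$ is less than one. So the distance between $\theta$ and $\tau(x)$ tends to zero in $\kappa_m$-measure. For $\chi\in C(\Theta)$ this gives

$$\int\chi(1-\pi)\,dG_{\Gamma_m}\to\int_N\chi(\tau)\,dP.$$

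Finally, $\int\chi\pi\,dG_{\Gamma_m}\to\int\chi\pi\,dG$ by Fubini's theorem, (5), and the uniform integrability of $zf_{\Gamma_m}$. □

Equation (13) is the self-consistency equation for data in which each null observation has been replaced by the exact value $\tau(x)$. For a continuous star-shaped $F$ we have $\pi=0$ and $\tau(x)=x$. Hence $G=F$, and the estimator of $F$ tends to $xF(x)$. For current status data with continuous marks and positive densities, a null observation is a segment $[0,c]\times\{y\}$, and $\pi$ is strictly increasing in the time coordinate. So $\tau$ is the right endpoint, as found by Maathuis and Wellner (2008).

*Example 1 (Product of spacings)* Let $F(x)=x^\alpha$ on $[0,1]$, with $\alpha\ge1$. The estimator in Theorem 1 of Jongbloed (2009) has the form $\hat F_n(X_{(i)})=(p_1+\dots+p_i)X_{(i)}/X_{(n)}$, where the probability vector $p$ maximizes

$$\sum_{i=1}^n\log\{np_i+d_i(p_1+\dots+p_{i-1})\},\qquad d_i=n\Big(1-\frac{X_{(i-1)}}{X_{(i)}}\Big),\quad X_{(0)}=0.$$

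The variables $E_i=\alpha(i-1)\log(X_{(i)}/X_{(i-1)})$, $2\le i\le n$, are independent standard exponentials. Add one more, $E_1$, and independent uniform order statistics $V_1<\dots<V_n$. Up to order, the pairs $(V_i,E_i)$ are an i.i.d. sample.

Since $d_i\le n$, the distribution $\sum p_i\delta_{V_i}$ maximizes $\sum\log\{nG\{V_i\}+d_iG[0,V_i)\}$ over all $G$ on $[0,1]$. Replacing $d_i$ by $E_i/(\alpha V_i)$ changes the first term by $O_P(1)$, and the $i$th term, $i\ge2$, by at most

$$E_i/(i-1)+|\log(nV_i/(i-1))|.$$

This bound has mean $O(i^{-1/2})$. So we have an $o_P(n)$-maximizer of (6) with

$$A((v,u),\theta)=\frac{u}{\alpha v}1\{\theta<v\},\qquad B((v,u),\theta)=1\{\theta=v\}.$$

After division by $1+u/(\alpha v)$, which does not affect the maximizers, these kernels satisfy (A1)–(A3) with $k=1$. By Theorem 1(ii), such a maximizer approaches $\mathcal G^*$ in probability.

Put $\beta=\mathbb E(1-E_1/\alpha)_+=1-(1-e^{-\alpha})/\alpha$. Consider the plan $\Gamma$ with $\theta=v$ and with density $w(v,u)=v^{\beta-1}(1-u/\alpha)_+$. It has $G_\Gamma[0,v]=v^\beta$ and $f_\Gamma=v^{\beta-1}\max(1,u/\alpha)$. Moreover,

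$$\int\frac{A(\cdot,\theta)}{f_\Gamma}\,dP=1-\theta^{1-\beta},\qquad\frac{B(\cdot,\theta)}{f_\Gamma}\le\theta^{1-\beta}.$$

So (10) holds and $f^*=f_\Gamma$.

If $G\in\mathcal G^*$, then $A(\cdot,G)\le f^*$ a.e., and taking $u>\alpha$ gives $G[0,v)\le v^\beta$. For plans as in (11), the functions $f_{\Gamma_m}-A(\cdot,G_{\Gamma_m})$ therefore have a limit that is at least $w$. Fatou's lemma gives $G\ge G_\Gamma$ as measures, hence $G=G_\Gamma$. It follows that

$$\hat F_n(x)\to^Px^{1+\alpha\beta}=x^{\alpha+e^{-\alpha}}.$$

Jongbloed (2009) proves this for $\alpha=1$ from the explicit form of the estimator, and states it for general $\alpha$.

## 4 Consistency and inconsistency of the MLE

We return to the log likelihood (2), with $A=L1_R$ and $B=L1_N$. First suppose that the null observations are exact, as they are for the Kaplan–Meier estimator. Results of this kind are known for particular models; see Wijers (1995).

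**Theorem 2** *Assume (L1)–(L3). Suppose that $\{\theta:L(X,\theta)>0\}=\{Z\}$ almost surely on the event $\{X\in N\}$. Then $P_G=P$ for all $G\in\mathcal G^*$. Hence every approximate MLE is strongly consistent if $G_0$ is identifiable.*

*Proof* Write $Z=\tau(X)$ on $\{X\in N\}$. By (3), $P(X\in N,\tau(X)=\theta)=0$ for every $\theta$, so we can take $k=1$.

Define a plan by drawing $\theta$ from $G_0$, and then $x$ from $P_\theta(\cdot\mid N)$ if $s(\theta)>0$ and from $P$ otherwise. Its function $f_\Gamma$ equals $L(x,G_0)$ on $R$ and $L(x,\tau(x))/s(\tau(x))$ on $N$. By (4) it satisfies (10), so it equals $f^*$.

Let $G\in\mathcal G^*$, with $\Gamma_m$ as in (11). By (5) and (3), $P_G=P$ on $R$. For continuous $\chi\ge0$, (7) and Fatou's lemma give

$$\int\chi\,dG\ge\liminf_{m\to\infty}\int_N\frac{\chi(\tau(x))f_{\Gamma_m}(x)}{L(x,\tau(x))}\,dP(x)\ge\int_N\frac{\chi(\tau)}{s(\tau)}\,dP=\int_{\{s>0\}}\chi\,dG_0.$$

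So $G\ge G_0$ on $\{s>0\}$, which implies $P_G\ge P$ on $N$. Both are probability measures, and therefore $P_G=P$. □

The literal converse is false, as Example 2 will show. A converse does hold if consistency is required to survive the addition of exact observations.

Fix a nonatomic $\Lambda\in\mathcal G$, and define $R$, $N$ and $s$ with $G_0=\Lambda$. Let $C_+$ be the set of strictly positive continuous functions on $\Theta$, with the uniform topology. For $g,r\in C_+$, the experiment $\mathcal E(g,r)$ is as follows. The latent variable has distribution $G_g=g\Lambda/\int g\,d\Lambda$. With probability $q(Z)$, where $q=1/(1+r)$, we observe $X$ as before. Otherwise we observe $Z$ itself. The sample space is the disjoint union of $\mathcal X$ and $\Theta$, and the likelihood is

$$q(\theta)L(x,\theta)\ \text{ for }x\in\mathcal X,\qquad1\{t=\theta\}\ \text{ for }t\in\Theta.$$

The selection odds $r$ are known. Inverse probability weighting of the revealed values therefore estimates the $G_g$-mean of any bounded function at rate $\sqrt n$.

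**Theorem 3** *Assume (L1)–(L3) for a nonatomic $G_0=\Lambda$, and let $(Z,X)$ have distribution $\Lambda(d\theta)P_\theta(dx)$.*

*(i) Suppose that, on $\{X\in N\}$, $Z$ is not almost surely equal to a measurable function of $X$. Then for all $(g,r)$ in an open dense subset of $C_+\times C_+$, with probability one no approximate MLE in $\mathcal E(g,r)$ has $G_g$ as a limit point.*

*(ii) Suppose that, on $\{X\in N\}$, $s(Z)$ is not almost surely equal to a measurable function of $X$. Then the same conclusion holds with constant odds, for all $(g,r)$ in an open dense subset of $C_+\times(0,\infty)$.*

*Proof* In this proof $P=P_\Lambda$, and $\mathbb E$ refers to the distribution of $(Z,X)$ in the statement. Multiplying $L$ on $N$ by a positive function of $x$ changes neither the estimator nor the conditions. So we may assume $\sup_\theta B(x,\theta)=1$ a.e. on $N$. By (4), (L3) and Fatou's lemma, $s$ is upper semicontinuous.

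The experiment $\mathcal E(g,r)$ has regular set $R$ and inherits (3) and (L1)–(L3). Almost surely, a revealed value is incompatible with every other null observation, by (3) and because $\Lambda$ has no atoms. So the same $k$ can be used for all these experiments.

*Step 1: a value function.* For $r\in C_+$, let $\mathcal Y(r)$ be the set of Borel $y\ge0$ that vanish on $R$ and satisfy, for $P^k$-a.e. $\mathbf x$,

$$\sum_{j=1}^ky(x_j)B(x_j,\theta)\le s(\theta)+r(\theta)\qquad\text{for all }\theta.$$

For $h\in C_+$ define

$$J(h,r)=\sup_{y\in\mathcal Y(r)}\mathbb E\big[h(Z)\log y(X);\,X\in N\big].$$

The set $\mathcal Y(r)$ is convex and closed under a.e. limits. It contains $1_N\min r/k$, and its elements are a.e. bounded by $1+\max r$. So $J$ is locally bounded, and the supremum is attained, by Komlós' theorem and Fatou's lemma.

The function $J(\cdot,r)$ is convex, hence continuous. If $|r'-r|\le\delta r$ with $\delta<1$, then $(1-\delta)\mathcal Y(r)\subset\mathcal Y(r')\subset(1+\delta)\mathcal Y(r)$. It follows that $J$ is jointly continuous.

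*Step 2: a consequence of consistency.* Suppose that $G_g\in\mathcal G^*$ in $\mathcal E(g,r)$, and put $h=qg$. We claim that

$$J(h,r')-J(h,r)\le\int\frac{r'-r}{s+r}\,sh\,d\Lambda\qquad\text{for all }r'\in C_+.\tag{14}$$

Both sides are homogeneous in $h$, so assume $\int g\,d\Lambda=1$. The distribution $P'$ of an observation equals $\int hP_\theta\,d\Lambda$ on $\mathcal X$, where it is equivalent to $P$, and equals $rqG_g$ on $\Theta$.

Take plans $\Gamma_m$ as in (11) with $G_{\Gamma_m}\to G_g$, and put $z=1/f^*$. By (5), $f^*=\int q(\theta)L(\cdot,\theta)\,dG_g(\theta)$ on $R$. By (3), the integral term of $S_z$ is then

$$q(1-s)=1-q(s+r).$$

So (10) shows that $z1_N\in\mathcal Y(r)$, and that $z\le q(s+r)$ a.e. on $\Theta$. The latter means that

$$f^*P'\ge\frac r{s+r}\,G_g\quad\text{on }\Theta.\tag{15}$$

Let $y\in\mathcal Y(r')$, and extend it to $\Theta$ by $y=q(s+r')$. In $\mathcal E(g,r)$ we then have $S_y(\mathbf x,\theta)\le q(\theta)(s(\theta)+r'(\theta))$ for all $\theta$, for a.e. $\mathbf x$. Indeed, if some $x_j$ is a revealed value equal to $\theta$, all other terms vanish. Otherwise the inequality follows from $y\in\mathcal Y(r')$. By (7),

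$$\int yf_{\Gamma_m}\,dP'\le\int q(s+r')\,dG_{\Gamma_m}.$$

Let $m\to\infty$, using Fatou's lemma on the left and upper semicontinuity on the right. Subtracting the contribution of $\Theta$, which is bounded below by (15), we obtain

$$\mathbb E\Big[h(Z)\frac{y(X)}{z(X)};\,X\in N\Big]\le\int\frac{s+r'}{s+r}\,sh\,d\Lambda.$$

Now (14) follows from $\log y\le\log z+y/z-1$ and $\mathbb E[h(Z);X\in N]=\int sh\,d\Lambda$.

*Step 3: if (14) holds on an open set.* Let $r$ range over $C_+$ in case (i), and over the positive constants in case (ii). By Step 1, the set $D$ of pairs $(h,r)$ satisfying (14) is closed. The map $(g,r)\mapsto(h,r)$ is a homeomorphism. By Step 2 and Theorem 1, it remains to show that $D$ has empty interior.

Suppose that $D$ contains a product $H\times U$ of nonempty open convex sets. For $r,r'\in U$ put

$$\xi=\log\frac{s+r'}{s+r}.$$

Apply (14) to consecutive points of a partition of the segment from $r$ to $r'$, add the inequalities, and let the mesh tend to zero. This gives $J(h,r')-J(h,r)\le\int\xi sh\,d\Lambda$. Exchanging $r$ and $r'$ gives the opposite inequality. Hence

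$$J(h,r')-J(h,r)=\mathbb E\big[h(Z)\xi(Z);\,X\in N\big],\qquad h\in H.\tag{16}$$

Fix $r\in U$. By Mazur's theorem (Phelps 1993, Theorem 1.20), a continuous convex function on an open convex subset of a separable Banach space is Gateaux differentiable on a dense set. Choose such a point $h_0\in H$ for $J(\cdot,r)$. Let $y$ and $y'$ attain $J(h_0,r)$ and $J(h_0,r')$. Their logarithms are integrable on $N$. By (16), the two continuous linear functionals

$$h\mapsto\mathbb E\big[h(Z)\log y(X);X\in N\big],\qquad h\mapsto\mathbb E\big[h(Z)\{\log y'(X)-\xi(Z)\};X\in N\big]$$

lie below $J(\cdot,r)$ on $H$ and touch it at $h_0$. Both therefore equal its derivative at $h_0$.

Let $Q$ be the probability distribution of $(Z,X)$ obtained by weighting with $h_0(Z)1_N(X)$, and put $\eta=\log(y'/y)$. The equality of the two functionals says that

$$\mathbb E_Q[\eta(X)\mid Z]=\xi(Z).\tag{17}$$

On the other hand, $(y+y')/2\in\mathcal Y((r+r')/2)$. Applying (16) to $r$ and $(r+r')/2$ gives

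$$\mathbb E_Q\log\frac{1+e^{\eta(X)}}2\le\mathbb E_Q\log\frac{1+e^{\xi(Z)}}2.$$

The function $t\mapsto\log(1+e^t)$ is strictly convex. In view of (17), we have equality in the conditional Jensen inequality, so $\eta(X)=\xi(Z)$ almost surely under $Q$.

Thus, for every $r'\in U$, the variable $(r'-r)(Z)/(s+r)(Z)$ is almost surely a function of $X$ on $\{X\in N\}$. Taking $r'-r$ to be a small constant shows that $(s+r)(Z)$ is such a function. In case (ii) this contradicts the hypothesis. In case (i) we may also take $r'-r=\epsilon\chi$ for any $\chi\in C(\Theta)$ and small $\epsilon>0$, so that $\chi(Z)$ is such a function too. Countably many $\chi$ separate the points of $\Theta$. Hence $Z$ is almost surely a function of $X$ on $\{X\in N\}$, again a contradiction. □

Theorems 2 and 3 leave one case uncovered: $Z=\tau(X)$ on $\{X\in N\}$, but $L(x,\cdot)$ does not single out $\tau(x)$. This is a matter of the version of the likelihood. Replacing $L$ on $N$ by $1\{\theta=\tau(x)\}$ preserves (3) and (L1)–(L3), and Theorem 2 then gives consistency in every $\mathcal E(g,r)$. Up to the choice of $L$ on $N$, the dichotomy is therefore complete.

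The hypothesis of Theorem 3(i) can also be checked without reference to $L$. For $x\in R$, the conditional distribution of $Z$ given $X=x$ is $L(x,\theta)\Lambda(d\theta)/L(x,\Lambda)$. So the hypothesis holds for every likelihood as soon as, with positive probability, this conditional distribution is neither absolutely continuous with respect to $\Lambda$ nor a point mass. With positive densities, this happens in all three models of Sect. 1. In the star-shaped model the conditional distribution has both an atom and a density. For continuous marks, and for singly censored bivariate observations, it is spread over a line segment.

*Example 2 (Exact observations can destroy consistency)* Let $Z=(Z_1,Z_2)$ have a continuous positive density $g$ on $[0,1]^2$, and put $a(t)=(1+t)/5$. For $j=1,2$, we observe $(j,Z_j)$ with probability $a(Z_j)$. With the remaining probability we observe $Z$ plus an independent standard normal vector. Then $s(\theta)=a(\theta_1)+a(\theta_2)$, and

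$$L((j,t),\theta)=1\{\theta_j=t\},\qquad L(x,\theta)=(1-s(\theta))e^{-|x-\theta|^2/2}\quad(x\in\mathbb R^2).$$

Conditions (L1)–(L3) hold, with $k=2$.

The law of $((1,Z_1),(2,Z_2),Z)$ is a plan. It has $f_\Gamma(j,t)=1/a(t)$, and $f_\Gamma=L(\cdot,G_0)$ on $\mathbb R^2$. By (4) it satisfies (10). So for every $G\in\mathcal G^*$, the measures $(1-s)G$ and $(1-s)G_0$ have the same Gaussian convolution, and $G=G_0$. The MLE is therefore consistent for every $g$, although many of the observed sets are line segments.

However, $s(Z)$ is not determined by one coordinate of $Z$. Suppose that $Z$ is revealed for a completely random subsample, with constant odds $r$. By Theorem 3(ii), every version of the MLE is then inconsistent, for an open dense set of $(g,r)$.

## 5 Discussion

The failure of the MLE for star-shaped distributions is an instance of a general mechanism. The fitted likelihood of a regular observation is an integral over the whole estimate. That of a null observation comes from mass of order $1/n$, placed where it is most useful to the other observations. Theorem 1 describes this placement. Theorem 3 shows that, unless null observations determine the latent value, its agreement with the true distribution cannot persist on an open set of latent densities and selection odds.

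This gives a general reason for the smoothing or coarsening of the data used by van der Laan (1996), Maathuis and Wellner (2008), Jongbloed (2009), Groeneboom et al. (2012) and Seo and Lindsay (2013). After sufficient smoothing, many observations can share the same mass. Example 1 illustrates why minimal smoothing may not suffice: it changes the kernel $A$, but leaves the criterion in the form (6).

Several questions remain open. When $\mathcal G^*$ has more than one element, we do not know which of its elements are limits of exact maximizers. We have not obtained rates of convergence, and we have not treated models in which the number of null observations sharing a point grows with $n$. The increasing failure rate average model of Boyles et al. (1985) is not a mixture model and is not covered. Finally, the reduction in Example 1 uses the order of the real line, and minimal smoothing in higher dimensions would need a separate analysis.
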